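# Integral combinations of Heavisides without decay, and the exact growth order of the weight

Claude

*Autonomous unpublished manuscript*

**Key words** Feedforward neural network, Heaviside function, plane wave, integral formula, dual Radon transform, Mittag-Leffler series, Markov–Bernstein inequality

**MSC (2020)** Primary: 26B40, 44A12; Secondary: 41A17, 41A30, 68T07

Let $d\ge2$. Every function on $\mathbb R^d$ that is locally of Hölder class $C^s$ with $s>d$, or of class $C^d$ with $d$ odd, is at each point an absolutely convergent integral combination of Heaviside plane waves with a continuous weight. No condition at infinity is needed, but the weight may have to grow with the bias. If $s>d$ and the local $C^s$ norms of the function are $O(|x|^m)$ with $m>1-d$, there is a continuous weight of exponential order at most $1+(m+d-1)/(s-d)$. For a residual set of such functions no weight has smaller order. For square-integrable weights, and equally for measures, the exact order is $1+(2m+d)/(2s-d-1)$, provided $s>(d+1)/2$ and $m>-d/2$.

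## 1 Introduction

The formula

$$f(x)=\int_{S^{d-1}\times\mathbb R} w(e,b)\,\vartheta(e\cdot x+b)\,de\,db, \tag{1.1}$$

where $\vartheta$ is the Heaviside function, exhibits $f$ as the output of a network with one hidden unit for each closed half-space. Kainen, Kůrková and Vogt [9, Theorem 4.2], extending work of Ito [8] and others, proved (1.1) with an explicit continuous weight $w$ for functions *of controlled decay*. These have $d+1$ continuous derivatives for odd $d$ and $d+2$ for even $d$, and each $\partial^\alpha f$ up to that order is $O(|x|^{-|\alpha|-\epsilon})$ for some $\epsilon>0$. For even $d$ their integral is improper. They observe that when $d=1$ conditions at infinity can be dropped altogether.

Later work has lowered the smoothness on bounded domains, where $(d+1)/2$ square-integrable derivatives suffice (Mao, Siegel and Xu [15], Liu, Mao and Xu [13], He and Tian [4]). On the whole space, the network literature has mainly used finite measures or decaying functions (e.g., [16], [1]). In integral geometry, Hertle [6] showed that the dual Radon transform maps onto $C^\infty(\mathbb R^d)$. This is a qualitative result for infinitely differentiable functions.

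In this paper we remove the decay hypothesis at finite smoothness. Our principal result determines how fast the weight must then grow, for Hölder classes of polynomial growth. For example, let $d\geq 2$ and let $f$ have bounded continuous derivatives of orders $0,\dots,d+1$. Then (1.1) holds with a continuous weight of size $\exp(|b|^{d+o(1)})$, and for a generic such $f$ the exponent $d$ cannot be lowered.

Section 2 fixes notation and Section 3 collects facts about the Radon transform. The theorems are stated in Section 4, and Section 5 treats an example. Section 6 contains three lemmas, from which the theorems are derived in Section 7. Section 8 compares them with known results, and Section 9 lists what is left open.

## 2 Heaviside networks and their weights

Throughout, $d\ge2$, $S=S^{d-1}$, $Z=S\times\mathbb R$, and $B_r$ is the open ball of radius $r$ about $0$. We take $\vartheta(t)=1$ for $t\ge0$ and $\vartheta(t)=0$ otherwise. Convolution of a function on $Z$ with a function on $\mathbb R$ acts in the variable $b$. The letters $C,c$ denote positive constants that may change from line to line.

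A locally integrable $w$ on $Z$ is a *weight for $f$* if, for every $x\in\mathbb R^d$, the integral in (1.1) converges absolutely and equals $f(x)$. Weights on a ball are defined in the same way, as are weights that are locally finite signed measures. We write $\|w\|_{p,r}$ for the $L^p$ norm of $w$ on $S\times[-r,r]$. For a measure, $\|\nu\|_{1,r}$ is the total variation on that set. We use $\mathcal L^p$ to mean $L^p(Z)$ if $p<\infty$, and the bounded continuous functions on $Z$ if $p=\infty$. Likewise $\mathcal L^\infty_{\rm loc}$ means the continuous functions.

For any locally finite signed measure $\nu$ on $Z$ put

$$T\nu(x)=\int_Z\big(\vartheta(e\cdot x+b)-\vartheta(b)\big)\,d\nu(e,b).$$

Then $|T\nu(x)|\le\|\nu\|_{1,|x|}$. For a locally integrable function $w$,

$$Tw(x)=\int_S\int_{-e\cdot x}^0w(e,b)\,db\,de,$$

and $Tw$ is continuous. Every weight $w$ for $f$ satisfies $Tw=f-f(0)$. The next lemma gives a converse.

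**Lemma 2.1** *Let $1\le p\le\infty$, $w\in\mathcal L^p_{\rm loc}$ and $Tw=f-f(0)$. Then $f$ has a weight $w^\sharp\in\mathcal L^p_{\rm loc}$ that vanishes for $b\ge1$, depends linearly on $(w,f(0))$, and satisfies $\|w^\sharp\|_{p,r}\le C(\|w\|_{p,r}+|f(0)|)$ for $r\ge1$.*

*Proof.* Let $\check w(e,b)=w(-e,-b)$. A change of variables gives $T\check w=-Tw$. Choose a continuous $\kappa$ with $\kappa(b)+\kappa(-b)=1$ and $\kappa(b)=0$ for $b\ge1$, and set

$$w^\sharp=\kappa(b)\,(w-\check w)+c_0\,(1-|b|)_+ .$$

The last term is annihilated by $T$, and $T(\kappa\check w)=-T((1-\kappa)w)$. Hence $Tw^\sharp=Tw$. The integral (1.1) for $w^\sharp$ extends only over $-|x|\le b\le1$, so it converges absolutely. It remains to choose $c_0$ so that its value at $x=0$ is $f(0)$. □

## 3 The Radon transform and its dual

Let $\hat F(\xi)=\int F(x)\exp(-i\xi\cdot x)\,dx$, and let $RF(e,t)$ be the integral of $F$ over the hyperplane $e\cdot x=t$. The Fourier transform of $RF(e,\cdot)$ is $\sigma\mapsto\hat F(\sigma e)$. For a Schwartz function $F$ define

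$$WF(e,b)=\frac1{2(2\pi)^d}\int_{\mathbb R} i\sigma|\sigma|^{d-1}\hat F(\sigma e)\exp(-i\sigma b)\,d\sigma .$$

Fourier inversion in polar coordinates and Plancherel's theorem give the classical identities

$$TWF=F-F(0),\qquad \|WF\|_2=c\,\big\||\xi|^{(d+1)/2}\hat F\big\|_2 . \tag{3.1}$$

By density they hold for all $F\in H^{(d+1)/2}(\mathbb R^d)$, a space of continuous functions. If $d$ is odd and $F\in C^d$ has compact support, then

$$WF(e,b)=\frac{(-1)^{(d-1)/2}}{2(2\pi)^{d-1}}\,(\partial_t^dRF)(e,-b). \tag{3.2}$$

This function is continuous, and it is the weight in [9, (8.3)].

For real $s>0$, $C^s$ is the usual space of $\lfloor s\rfloor$ times continuously differentiable functions, whose top derivatives are Hölder of exponent $s-\lfloor s\rfloor$ if $s$ is not an integer. Two pairs of exponents occur throughout:

$$(s_\infty,a_\infty)=(d,\;d-1),\qquad (s_2,a_2)=\Big(\frac{d+1}2,\;\frac d2\Big).$$

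Fix a real radial Schwartz function $\Phi$ with $\hat\Phi=1$ on $B_{1/2}$ and $\hat\Phi=0$ outside $B_1$. Let $\phi=R\Phi$, an even function of $t$ alone. Put $\Phi_\lambda(x)=\lambda^d\Phi(\lambda x)$ and $\phi_\lambda(t)=\lambda\phi(\lambda t)$.

**Lemma 3.1** *Let $p\in\{2,\infty\}$ and $\delta=s-s_p>0$. Let $F\in C^s$ be supported in the closure of $B_\rho$, $\rho\ge1$. Then $F\in H^{(d+1)/2}$, $WF\in\mathcal L^p$, and for $\lambda\ge1$*

$$\|WF\|_p\le C\rho^{a_p}\|F\|_{C^s},\qquad \|WF-WF*\phi_\lambda\|_p\le C\rho^{a_p}\lambda^{-\delta}\|F\|_{C^s},$$

*where $C$ depends only on $d,s,p$.*

*Proof.* Let $\|F\|_{C^s}=1$. By summation of a geometric series it suffices to show

$$\|W(F*\Phi)\|_p\le C\rho^{a_p},\qquad \|W(F*(\Phi_{2\lambda}-\Phi_\lambda))\|_p\le C\rho^{a_p}\lambda^{-\delta},$$

since $W(F*\Phi_\lambda)=WF*\phi_\lambda$.

Let $p=2$. The first bound follows from (3.1). The remainder in the Taylor expansion of $F(x-y)$ about $x$ is $O(|y|^s)$, and it vanishes unless $x$ or $x-y$ lies in the support of $F$. Its $L^2(dx)$ norm is therefore $O(\rho^{d/2}|y|^s)$. All moments of $\Phi_{2\lambda}-\Phi_\lambda$ vanish, so $\|F*(\Phi_{2\lambda}-\Phi_\lambda)\|_2\le C\rho^{d/2}\lambda^{-s}$. This gives $F\in H^{(d+1)/2}$ and, by (3.1), the second bound.

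Let $p=\infty$. The function $RF$ is continuous, and $\|RF(e,\cdot)\|_{C^s}\le C\rho^{d-1}$. Up to reflection in $b$, the function $W(F*\Phi)$ is the convolution of $RF$ with a fixed kernel. That kernel is integrable because its Fourier transform lies in $H^1(\mathbb R)$. Similarly $W(F*(\Phi_{2\lambda}-\Phi_\lambda))$ is $\lambda^d$ times the convolution of $RF$ with $\lambda\psi(\lambda\,\cdot)$, for a fixed Schwartz function $\psi$ all of whose moments vanish. Taylor's formula bounds it by $C\rho^{d-1}\lambda^{d-s}$. Each piece is continuous, hence so is the sum. □

We also need to know how two weights for one function can differ. The answer is the known description of the kernel of the dual Radon transform (see Ludwig [14] and Rubin [17]). We derive the form we need from Helgason's Paley–Wiener theorem [5, Chap. I, §2]:

> A function $g\in C_c^\infty(Z)$ with $g(-e,-t)=g(e,t)$ is the Radon transform of a function in $C_c^\infty(\mathbb R^d)$ if, for every $j\ge0$, $\int g(e,t)t^j\,dt$ is the restriction to $S$ of a homogeneous polynomial of degree $j$.

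For a polynomial $Q$ on $S$, let $\nu_Q$ be the odd part of the measure $E\mapsto\int_{S\times E}Q(e)\,d\nu$ on $\mathbb R$.

**Lemma 3.2** *Suppose $T\nu$ is constant almost everywhere and $Q$ is an even polynomial of degree at most $M$. Then $\nu_Q$ has a polynomial density of degree at most $M$.*

*Proof.* Let $k\in C_c^\infty(\mathbb R)$ be odd, with vanishing moments of orders $0,\dots,M$. The $j$-th moment of $k'$ vanishes if $j\le M+1$ or $j$ is odd. For even $j>M$, the polynomial $Q$ agrees on $S$ with a homogeneous polynomial of degree $j$. Hence $Q(e)k'(t)=Ru(e,t)$ for some $u\in C_c^\infty$, and $\int u=0$. By Fubini's theorem

$$0=\int u\,T\nu\,dx=\int_Z\Big(\int_{-b}^\infty Ru(e,t)\,dt\Big)d\nu=\int_ZQ(e)k(b)\,d\nu=\int k\,d\nu_Q .$$

Since $\nu_Q$ is odd, it annihilates every test function whose moments of orders $0,\dots,M$ vanish. So its derivative of order $M+1$ is zero. □

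## 4 The Representation Theorem

The first theorem places no restriction on $f$ at infinity.

**Theorem 4.1** (Representation Theorem) *Let $d\ge2$ and $f:\mathbb R^d\to\mathbb R$.*

(a) *If $f$ is locally $C^s$ for some $s>d$, or if $d$ is odd and $f$ is $d$ times continuously differentiable, then $f$ has a continuous weight.*

(b) *The function $f$ has a locally square-integrable weight if and only if it is continuous and belongs to $H^{(d+1)/2}_{\rm loc}(\mathbb R^d)$.*

*In both cases the weight can be chosen to vanish for $b\ge1$.*

To measure the size of the weight, let $X^{s,m}$, for $m\in\mathbb R$, be the Banach space with norm

$$\|f\|_{s,m}=\sup_{x}\,(1+|x|)^{-m}\|f\|_{C^s(x+B_1)} .$$

Thus $X^{s,0}$ is the bounded Hölder class. For $s>s_p$ put $\gamma_p=1+(m+a_p)/(s-s_p)$, that is,

$$\gamma_\infty=1+\frac{m+d-1}{s-d},\qquad \gamma_2=1+\frac{2m+d}{2s-d-1}.$$

**Theorem 4.2** (Growth Theorem) *Let $d\ge2$, $p\in\{2,\infty\}$, $s>s_p$ and $m\in\mathbb R$.*

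(i) *If $m<-a_p$, every $f\in X^{s,m}$ has a weight in $\mathcal L^p$.*

(ii) *If $m\ge-a_p$, every $f\in X^{s,m}$ has a weight $w\in\mathcal L^p_{\rm loc}$, linear in $f$ and vanishing for $b\ge1$, such that*

$$\|w\|_{p,r}\le C\|f\|_{s,m}\exp\!\big(Cr^{\gamma_p}(\log r)^{2/(s-s_p)}\big)\qquad(r\ge2).$$

*Here $C$ depends only on $d,p,s,m$.*

(iii) *If $m>-a_p$, the exponent $\gamma_p$ cannot be lowered. Precisely, for all $f$ outside a meager subset of $X^{s,m}$ and all $\beta<\gamma_p$:*

- *when $p=\infty$, no measurable weight for $f$ satisfies $\|w\|_{\infty,r}=O(\exp r^\beta)$;*
- *when $p=2$, no weight for $f$, even a signed measure, satisfies $\|\nu\|_{1,r}=O(\exp r^\beta)$.*

Since $\|w\|_{1,r}\le Cr^{1/2}\|w\|_{2,r}$, the same order $\gamma_2$ is exact for measures and for $L^q$ weights with $1\le q\le2$. As $m$ passes $-a_p$, the generic function goes from having a weight of finite norm to needing one of exponential order greater than $1$.

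## 5 A single plane wave

The function $\cos x_1$ belongs to $X^{s,0}$ for every $s$. By Theorem 4.2 it has, for each $\beta>1$, a continuous weight of size $O(\exp|b|^\beta)$. The following argument shows, in its simplest form, why such growth occurs.

**Proposition 5.1** *If $d\ge2$ and $0<\beta<1$, no locally integrable weight for $\cos x_1$ satisfies $\|w\|_{1,r}=O(\exp r^\beta)$.*

*Proof.* Let $\nu_0$ be the product of the unit mass at $(1,0,\dots,0)\in S$ with $\sin b\,db$. Then $T\nu_0=\cos x_1-1$. If $w$ is a weight, Lemma 3.2 applied to $w-\nu_0$ and $Q=e_1^{2n}$ shows that $w_Q-\sin b$ is a polynomial.

There is an even real function $g=O(\exp(-2|b|^\beta))$ with $\hat g$ supported in $[-\frac12,\frac12]$ and $\hat g(0)\ne0$; take for $\hat g$ a Gevrey bump function [7, §1.3]. The odd function $k(b)=g(b)\sin b$ has all moments zero. Therefore, if $w$ satisfies the stated bound,

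$$\int_Z w(e,b)\,e_1^{2n}k(b)\,de\,db=\int g(b)\sin^2b\,db=\tfrac12\hat g(0)\qquad\text{for all }n.$$

The left side tends to $0$ by dominated convergence, a contradiction. □

## 6 Preliminary lemmas

The first lemma drives the construction. A weight whose output vanishes on $B_\rho$ can be made small for $|b|\ll\rho$ by subtracting a polynomial in $b$ whose output vanishes everywhere. The cutoff functions in the proof are those of Ehrenpreis [7, §1.4].

**Lemma 6.1** *There is a constant $A=A(d)\ge1$ with the following property. Let $1\le p\le\infty$, $v\in\mathcal L^p$, and $Tv=0$ on $B_\rho$. For each integer $n\ge1$ there is $q\in\mathcal L^p_{\rm loc}$, linear in $v$ and a polynomial of degree less than $n$ in $b$, such that $Tq\equiv0$ and, for all $r,K>0$,*

$$\|v-q\|_{p,r}\le\|v-v*\phi_{n/\rho}\|_p+\Big(C_Kn^{-K}+\big(Ar/\rho\big)^n\Big)\|v\|_p . \tag{6.1}$$

*The constant $C_K$ depends only on $K$ and $d$.*

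*Proof.* Fix a smooth radial probability density supported in $B_1$, and rescale it to have support in $B_{1/(8n)}$. Let $\chi_n$ be the convolution of the indicator of $B_{3/8}$ with $n$ copies of this density. Then $\chi_n$ is radial, $0\le\chi_n\le1$, $\chi_n=1$ on $B_{1/4}$, and $\chi_n=0$ outside $B_{1/2}$. Placing one derivative on each of $j$ factors gives $|\partial_1^j\chi_n|\le(Cn)^j$ for $j\le n$. Set

$$U(x)=\Phi_{n/\rho}(x)\,\chi_n(x/\rho),\qquad\eta=RU .$$

Since $\Phi=\Phi*\Phi_2$, we have $\|\partial_1^j\Phi\|_1\le C^{j+1}$ for all $j$. Leibniz's rule and the rapid decay of $\Phi$ give

$$\|\eta^{(n)}\|_1\le\|\partial_1^nU\|_1\le(Cn/\rho)^n,\qquad \|\eta-\phi_{n/\rho}\|_1\le\int_{|x|\ge n/4}|\Phi|\le C_Kn^{-K}. \tag{6.2}$$

Let $q(e,\cdot)$ be the Taylor polynomial of degree $n-1$ of $(v*\eta)(e,\cdot)$ at $b=0$. The integral form of the remainder and Young's inequality yield

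$$\|v*\eta-q\|_{p,r}\le\frac{r^n}{n!}\,\|v*\eta^{(n)}\|_{p,r}. \tag{6.3}$$

Now (6.1) follows from (6.2), (6.3) and $n!\ge(n/3)^n$.

It remains to show $Tq=0$. Convolving a plane wave $G(e\cdot x)$ with $U$ gives $(G*\eta)(e\cdot x)$. Applying this to $G(t)=\int_{-t}^0v(e,b)\,db$, and using that $\eta$ is even, we obtain

$$T(v*\eta)=(Tv)*U-\big((Tv)*U\big)(0).$$

The right side vanishes on $B_{\rho/2}$. By (6.3) with exponent $1$, $\|v*\eta-q\|_{1,r}=o(r^n)$ as $r\to0$. Hence $Tq(x)=o(|x|^n)$ as $x\to0$. But $Tq$ is a polynomial of degree at most $n$, so it is zero. □

The second lemma is a local form of the Markov–Bernstein inequality for Freud weights (Levin and Lubinsky [11]). We include a proof.

**Lemma 6.2** *Let $\beta>1$, and let $q$ be a polynomial of degree at most $M$, $M\ge1$, with $|q(t)|\le\exp(2|t|^\beta)$ on $\mathbb R$. Then $|q^{(j)}(t)|\le C_{j,\beta}M^{j(1-1/\beta)}$ for $|t|\le1$ and $j\ge0$.*

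*Proof.* We may assume $L:=M^{1/\beta}\ge4$. Since $|q|\le\exp(2M)$ on $[-L,L]$, Chebyshev's inequality gives $\log|q(t)|\le2M+M\log(2|t|/L)$ for $|t|\ge L$. Off the real axis, $\log|q|$ is bounded above by the Poisson integral of its boundary values. So for $|x|\le2$ and $|y|\le1$,

$$\log|q(x+iy)|\le C+C|y|\Big(\int_4^Lt^{\beta-2}dt+M\int_L^\infty\frac{2+\log(2t/L)}{t^2}dt\Big)\le C+C|y|L^{\beta-1}.$$

Apply Cauchy's estimates on discs of radius $L^{1-\beta}$. □

The third lemma supplies functions that are small in $X^{s,m}$ although their natural weight is large near $b=0$. Fix a real even Schwartz function $\zeta$ with $\zeta(0)\neq0$ and $\hat\zeta$ supported in $[-1,1]$.

**Lemma 6.3** *Fix $p\in\{2,\infty\}$, $s>0$, $m\in\mathbb R$, $\tau>0$ and $\epsilon>0$. For a large multiple $N$ of $4$, put*

$$\lambda=N^{1/(1+\tau)},\qquad\rho=N/\lambda=\lambda^\tau,\qquad h(t)=\zeta(t)\cos\lambda t .$$

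*There is a nonzero real even polynomial $Q$ on $S$, of degree at most $2N$, with $\|Q\|_\infty\le1$ and*

$$\|Q\|_2^2\ge c\|Q\|_1\quad(p=\infty),\qquad\|Q\|_2^2\ge c/\log N\quad(p=2), \tag{6.4}$$

*such that $f_N(x)=\int_SQ(e)h(e\cdot x)\,de$ satisfies*

$$\|f_N\|_{s,m}\le C\lambda^{1+s-s_p+\epsilon}\rho^{-m-a_p}. \tag{6.5}$$

*The constants do not depend on $N$.*

*Proof.* Let $E=\lambda^{1-s_p}\rho^{-a_p}$. Thus $E=N^{1-d}$ for $p=\infty$, and $E=N^{-(d-1)/2}\rho^{-1/2}$ for $p=2$. Below, $|\alpha|\le\lfloor s\rfloor+1$, and we use

$$\partial^\alpha f_N(x)=\int_SQ(e)\,e^\alpha\,h^{(|\alpha|)}(e\cdot x)\,de,\qquad |h^{(j)}(t)|\le \frac{C_j\lambda^j}{1+|t|}.$$

We first construct $Q$, orthogonal to all polynomials of degree less than $N$, such that

$$|\partial^\alpha f_N(x)|\le C\lambda^{|\alpha|}E\qquad(\rho/20\le|x|\le N). \tag{6.6}$$

*The choice of $Q$ for $p=\infty$.* Let $n$ be the largest odd integer with $2(n-1)(d-1)\le N/2$. The function $J(t)=\big(\sin(n\arcsin t)/(nt)\big)^2$ is an even polynomial of degree $2(n-1)$. It satisfies $J(0)=1$ and $0\le J(t)\le\min\{1,(nt)^{-2}\}$ on $[-1,1]$. Put

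$$Q(e)=\operatorname{Re}\big[(e_1+ie_2)^{3N/2}\big]\prod_{j=2}^dJ(e_j).$$

The first factor is a spherical harmonic of degree $3N/2$ and the product has degree at most $N/2$. This gives the orthogonality.

Cover $S$ by the patches $\pm e_j\ge d^{-1/2}$, using the remaining variables as coordinates. The patches with $j=1$ contribute $O(n^{1-d})$ to $\|Q\|_1$, and the others contribute $O(n^{-d})$. So $\|Q\|_1\le CN^{1-d}$, which implies (6.6). Also $Q(1,0,\dots,0)=1=\|Q\|_\infty$. By Bernstein's inequality on great circles, $Q\ge\frac12$ on a cap of radius $1/(4N)$. Hence $\|Q\|_2^2\ge cN^{1-d}$, and (6.4) holds.

*The choice of $Q$ for $p=2$.* We use random signs, in the manner of Salem and Zygmund [18]. Let $Y_1,\dots,Y_D$ be a real orthonormal basis of the spherical harmonics of even degrees in $[N,2N]$. Then $D\asymp N^{d-1}$ and $\sum Y_j^2=D/|S|$. Let $Q_0=D^{-1/2}\sum\pm Y_j$ with independent uniform signs, so that $\|Q_0\|_2=1$. Let $f^0$ be the corresponding function.

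The variance of $Q_0(e)$ is $1/|S|$. By Bessel's inequality, for $|x|\ge\rho/20$ the variance of $\partial^\alpha f^0(x)$ is at most

$$D^{-1}\int_S|h^{(|\alpha|)}(e\cdot x)|^2de\le C\lambda^{2|\alpha|}D^{-1}|x|^{-1}\le C\lambda^{2|\alpha|}E^2 .$$

For every choice of signs, $Q_0$ and $\partial^\alpha f^0$ have Lipschitz constants bounded by a fixed power of $N$. It therefore suffices to control them on nets, in $S$ and in the shell $\rho/20\le|x|\le N$, of cardinality polynomial in $N$. Hoeffding's inequality and a union bound provide signs for which

$$\|Q_0\|_\infty\le C_1\sqrt{\log N},\qquad |\partial^\alpha f^0|\le C_1\sqrt{\log N}\,\lambda^{|\alpha|}E\ \text{ on the shell}.$$

Take $Q=Q_0/(C_1\sqrt{\log N})$.

*Small $x$.* Let $M=N-|\alpha|$. By orthogonality we may subtract from $h^{(|\alpha|)}$ its Taylor polynomial of degree $M-1$. The spectrum of $h$ lies in $[-2\lambda,2\lambda]$, so $|h^{(j)}|\le C(2\lambda)^j$ with $C$ independent of $j$. For large $N$ this gives

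$$|\partial^\alpha f_N(x)|\le C\lambda^{|\alpha|}(6\lambda|x|/M)^M\le C\lambda^{|\alpha|}2^{-N}\qquad(|x|\le\rho/20). \tag{6.7}$$

*Large $x$.* Since $Q$ is even,

$$f_N(x)=\frac1{2\pi}\int_{\mathbb R^d}Q(\xi/|\xi|)\,\hat\zeta(|\xi|-\lambda)\,|\xi|^{1-d}\exp(i\xi\cdot x)\,d\xi .$$

The components of the spherical gradient of a polynomial are polynomials of degree at most one higher. Repeated use of Bernstein's inequality therefore bounds the derivatives of order $K$ of $Q(\xi/|\xi|)$ by $C_K(N/|\xi|)^K$. The integrand is supported in a shell of volume $O(\lambda^{d-1})$ on which $N/|\xi|\le2\rho$, and $\rho\ge1$. Integration by parts gives, for every integer $K\ge0$,

$$|\partial^\alpha f_N(x)|\le C_K\lambda^{|\alpha|}(\rho/|x|)^K . \tag{6.8}$$

*Conclusion.* Let $\epsilon'=\min\{1,\epsilon/(1+|m|)\}$. Use (6.7) for $|x|\le\rho/20$, use (6.6) for $\rho/20\le|x|\le\rho\lambda^{\epsilon'}$, and use (6.8) with $K$ large beyond that. In all three regions

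$$(1+|x|)^{-m}|\partial^\alpha f_N(x)|\le C\lambda^{|\alpha|+\epsilon}\rho^{-m}E .$$

Interpolating between the orders $\lfloor s\rfloor$ and $\lfloor s\rfloor+1$ yields $\|f_N\|_{s,m}\le C\lambda^{s+\epsilon}\rho^{-m}E$, which is (6.5). □

## 7 Proofs of the theorems

The weight is built as in Mittag-Leffler's theorem. We add up the weights of the pieces of $f$, subtracting from each a polynomial that does not change the output.

### 7.1 Existence

**Proposition 7.1** *Let $1\le p\le\infty$. If $f$ has a weight in $\mathcal L^p_{\rm loc}$ on every ball, then it has a weight in $\mathcal L^p_{\rm loc}$ on $\mathbb R^d$ that vanishes for $b\ge1$.*

*Proof.* Multiplying the given weights by continuous cutoffs in $b$, we obtain compactly supported $w_k\in\mathcal L^p$ with $Tw_k=f-f(0)$ on $B_{2^k}$. Put $v_k=w_{k+1}-w_k$, so that $Tv_k=0$ on $B_{2^k}$. We have $\|v_k-v_k*\phi_\lambda\|_p\to0$ as $\lambda\to\infty$; for $p=\infty$ this follows from uniform continuity.

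Lemma 6.1, with $\rho=2^k$ and $n$ large, provides $q_k$ with $Tq_k=0$ and $\|v_k-q_k\|_{p,\,2^k/(2A)}\le2^{-k}$. The series

$$w=w_0+\sum_{k\ge0}(v_k-q_k)$$

converges in $\mathcal L^p_{\rm loc}$. Its partial sums are $w_{j+1}-\sum_{k\le j}q_k$, so $Tw=f-f(0)$. Apply Lemma 2.1. □

*Proof of Theorem 4.1.* Given a ball, multiply $f$ by a smooth compactly supported function equal to $1$ on it, and call the product $F$. In case (a), $WF$ is continuous by Lemma 3.1 or by (3.2). In case (b), $WF\in L^2$ by (3.1). By (3.1) and Lemma 2.1, $f$ has a weight of the required kind on the ball. Proposition 7.1 then gives one on $\mathbb R^d$.

The necessity in (b) is a local statement, and it is known. By [4, Proposition 2.2], the integral (1.1) with an $L^2$ weight supported in $|b|\le r'$ belongs to $H^{(d+1)/2}(B_r)$ whenever $r<r'$. On $B_r$, the part of a weight with $|b|>r'$ contributes only a constant. Continuity of $f$ follows from $f=f(0)+Tw$. □

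### 7.2 The upper bound

Fix a smooth $\chi$ equal to $1$ on $B_1$ and supported in $B_2$. Write $f=\sum_{k\ge0}f_k$, where

$$f_0(x)=f(x)\chi(x/2),\qquad f_k(x)=f(x)\big(\chi(2^{-k-1}x)-\chi(2^{-k}x)\big)\quad(k\ge1).$$

For $k\ge1$ the piece $f_k$ is supported in $2^k\le|x|\le2^{k+2}$. The next estimate applies to functions of arbitrary growth, since a suitable $\Lambda$ always exists.

**Proposition 7.2** *Let $p\in\{2,\infty\}$ and $\delta=s-s_p>0$, and let $f$ be locally $C^s$. Let $\Lambda:[1,\infty)\to[1,\infty)$ be nondecreasing, with*

$$\Sigma:=\sum_{k\ge0}\epsilon_k<\infty,\qquad\epsilon_k:=2^{ka_p}\,\|f_k\|_{C^s}\,\Lambda(2^k)^{-\delta}.$$

*Then $f$ has a weight $w\in\mathcal L^p_{\rm loc}$, vanishing for $b\ge1$ and linear in $f$ for fixed $\Lambda$, such that*

$$\|w\|_{p,r}\le C\,\Sigma\,\exp\big(Cr\Lambda(Cr)\big)\qquad(r\ge1).$$

*The constant $C$ depends only on $d,s,p$.*

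*Proof.* Put $v_k=Wf_k$ and $n_k=\lceil2^k\Lambda(2^k)\rceil$. For $k\ge1$, (3.1) gives $Tv_k=f_k$, which vanishes on $B_{2^k}$. Let $q_k$ be given by Lemma 6.1 with $\rho=2^k$ and $n=n_k$. By Lemma 3.1,

$$\|v_k\|_p\le C\epsilon_kn_k^{\delta},\qquad\|v_k-v_k*\phi_{n_k/2^k}\|_p\le C\epsilon_k .$$

Take $K=\delta$ in (6.1) and use $n^\delta\le C2^n$. This gives

$$\|v_k-q_k\|_{p,r}\le C\epsilon_k\Big(1+\big(2Ar/2^k\big)^{n_k}\Big).$$

If $2^k\ge2Ar$, the last power is at most $1$. Otherwise the inequality $t\le\exp t$ bounds it by

$$\exp(2Ar\,n_k/2^k)\le\exp\big(4Ar\Lambda(2Ar)\big).$$

Also $\|v_0\|_p+|f(0)|\le C\epsilon_0\Lambda(1)^\delta\le C\epsilon_0\exp(\delta\Lambda(1))$. Hence

$$w=Wf_0+\sum_{k\ge1}(Wf_k-q_k) \tag{7.1}$$

converges in $\mathcal L^p_{\rm loc}$, obeys the stated bound, and satisfies $Tw=f-f(0)$. Replace $w$ by the weight $w^\sharp$ of Lemma 2.1. □

*Proof of Theorem 4.2 (i) and (ii).* For $f\in X^{s,m}$ we have $\|f_k\|_{C^s}\le C2^{km}\|f\|_{s,m}$. If $m<-a_p$, then $\sum Wf_k$ converges in $\mathcal L^p$ by Lemma 3.1, and Lemma 2.1 gives (i). If $m\ge-a_p$, take

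$$\Lambda(r)=r^{\gamma_p-1}(1+\log r)^{2/\delta}.$$

Since $(\gamma_p-1)\delta=m+a_p$, we get $\epsilon_k\le C(1+k)^{-2}\|f\|_{s,m}$. Proposition 7.2 gives (ii). □

### 7.3 The lower bound

*Proof of Theorem 4.2 (iii).* Put $\delta=s-s_p$ and $\gamma=\gamma_p>1$. A countable union of meager sets is meager, so it suffices to treat one $\beta\in(1,\gamma)$.

**Reduction to an estimate.** If $p=\infty$, let $V$ be the Banach space of measurable functions $\nu$ on $Z$ with

$$\|\nu\|_V=\sup_{r\ge1}\exp(-r^\beta)\|\nu\|_{\infty,r}<\infty .$$

If $p=2$, let $V$ be the Banach space of measures defined in the same way with $\|\nu\|_{1,r}$.

The pairs $(f,\nu)$ for which $f-T\nu$ is constant almost everywhere form a closed subspace of $X^{s,m}\times V$. Its projection to $X^{s,m}$ contains every $f$ that has a weight in $V$. Suppose this projection is not meager. By the open mapping theorem, every $f\in X^{s,m}$ then belongs to such a pair with

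$$\|\nu\|_V\le C\|f\|_{s,m}. \tag{7.2}$$

We show that (7.2) is impossible.

**Choice of parameters.** Choose $\tau$ with $1/(\gamma-1)<\tau<1/(\beta-1)$. These two inequalities say that

$$\delta-\tau(m+a_p)<0,\qquad\theta:=(1+\tau)(1-1/\beta)<1 .$$

Take $\epsilon>0$ with $\delta-\tau(m+a_p)\le-2\epsilon$, and let $N,\lambda,h,Q,f_N$ be as in Lemma 6.3. By (6.5), $\|f_N\|_{s,m}\le C\lambda^{1-\epsilon}$. Let $\nu$ be paired with $f_N$ as in (7.2).

**Comparison with the natural weight.** The function $w_0(e,b)=-Q(e)h'(b)$ satisfies $Tw_0=f_N-f_N(0)$, and $(w_0)_Q=-\|Q\|_2^2\,h'$. By Lemma 3.2 applied to $\nu-w_0$,

$$G:=\nu_Q/\|Q\|_2^2=-h'+P \tag{7.3}$$

for a polynomial $P$ of degree at most $2N$. For $r\ge1$, the integral $\int_{-r}^r|G|$ is at most $2r\|Q\|_1\|Q\|_2^{-2}\|\nu\|_{\infty,r}$ when $p=\infty$. It is at most $\|Q\|_2^{-2}\|\nu\|_{1,r}$ when $p=2$. In both cases (6.4) and (7.2) give

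$$\int_{-r}^r|G|\le C\lambda^{1-\epsilon}(\log N)\,r\exp(r^\beta)\qquad(r\ge1). \tag{7.4}$$

**The polynomial oscillates too slowly.** Let

$$q(t)=\int_0^tP=h(t)-h(0)+\int_0^tG .$$

By (7.4), $|q(t)|\le C\lambda\exp(2|t|^\beta)$. The degree of $q$ is at most $2N+1$, and $N^{1-1/\beta}=\lambda^\theta$. So Lemma 6.2 gives $|P^{(j)}|\le C_j\lambda^{1+(j+1)\theta}$ on $[-1,1]$.

Fix $\psi\in C_c^\infty(-1,1)$ with $\int\psi\zeta\ne0$, and integrate (7.3) against $\psi(t)\sin\lambda t$. As $N\to\infty$, the three terms behave as follows.

- By (7.4), the integral of $G$ is $o(\lambda)$.
- After $j$ integrations by parts, the integral of $P$ is $O(\lambda^{1+(j+1)\theta-j})$. This is $o(\lambda)$ for large fixed $j$, because $\theta<1$.
- Since $-h'=\lambda\zeta\sin\lambda t-\zeta'\cos\lambda t$, the integral of $-h'$ is $\frac\lambda2\int\psi\zeta+O(1)$.

These three statements contradict (7.3), and the proof is complete. □

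## 8 Relation to known results

Every function of controlled decay satisfies the hypothesis of Theorem 4.1(a). So do the functions of weakly controlled decay in [9, Proposition 8.2]. Our theorem drops the decay, needs less smoothness than [9, Theorem 4.2], and gives absolute convergence for both parities of $d$. In exchange, the weight is no longer a single closed formula. It is obtained from the series (7.1) of classical weights with polynomial corrections, or from its analogue in Proposition 7.1.

On a bounded domain, the identification of $H^{(d+1)/2}$ with the functions having an $L^2$ weight is due to [13] and [4], and the embedding into the variation space to [15]. Li and Wang [12] give Besov criteria for the related ReLU$^k$ spaces. Theorem 4.1(b) is the whole-space form of the $L^2$ identification. By Proposition 7.1, any criterion on balls for a weight in $\mathcal L^p$ transfers to $\mathbb R^d$ in the same way.

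The closest earlier result without decay is Hertle's surjectivity theorem [6], which Gonzalez [3] proved for planes of any dimension. Theorem 4.1 could also be reached by smoothing the pieces $f_k$ and combining Hertle's theorem with the local results, but that route gives no bound on the weight. Solmon [19] and Katsevich [10] describe the dual transform on functions that decay rapidly or have asymptotic expansions at infinity. Null spaces of Radon transforms are studied in [14], [17] and [2]. Part (i) of Theorem 4.2 is classical in substance. We have found no earlier counterpart of parts (ii) and (iii), or of Proposition 7.2.

## 9 Discussion

The growth in Theorem 4.2(iii) is not visible on any single ball. By Lemmas 3.1 and 2.1, a function in $X^{s,m}$ with $s>s_p$ has a weight on $B_r$ whose $\mathcal L^p$ norm is bounded by a power of $r$. The exponential growth comes from requiring one weight for all balls. In particular, for $s>(d+1)/2$ and $m>-d/2$, a generic member of $X^{s,m}$ has no Heaviside representation by a measure of polynomially growing mass.

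Three questions remain open here. At the threshold $m=-a_p$ we have proved the upper bound, of order $1$, but no matching lower bound. We do not know whether the logarithm in Theorem 4.2(ii) is needed. Finally, we have not determined the exact order for $L^q$ weights with $2<q<\infty$.
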